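# WHOLE-CONTRAST CALIBRATION: A ONE-LEMMA PROOF OF THE REUSABLE CONTRAST EVENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One Gaussian pilot can certify comparisons between corrected synthetic sources for all later real-data budgets. This is the main theorem of *Contrast-First Calibration*, where it is proved from three tail bounds and an auxiliary confidence bound for a Gaussian mean norm. We derive it from a single classical tail bound, which we prove in full. The comparison error is kept whole. The error in its variance estimate is then a polynomial of the same kind, controlled by the same standard deviation, so one completed square removes the unknown scale. Assumptions and confidence level are unchanged. The resulting radius is never larger than the original, and its derivation shows that the original fourth-order trace term can be deleted.

## 1 INTRODUCTION

Labels that select a correction for a synthetic source can also be used to fit it. The paper *Contrast-First Calibration* (Anonymous; below, CFC) gives observable error bars for this reuse, valid even when the final number of labels depends on the pilot. Its proof splits each comparison error into a linear and a quadratic part. The linear part has an unknown scale, so a further lemma builds a confidence bound for that scale. We show that the split, and the separate lemma it calls for, can be avoided.

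**A worked two-recipe example.** Let $Y=f+z$ with $z\sim N(0,I_d)$, and compare an uncorrected source $G$ with the all-real fit. Put $m=f-G$. The estimated risk difference has error
$$X_c=2m^\top z+c(\|z\|^2-d),$$
where the later budget determines $c\in[1,2]$. Its variance, $4\|m\|^2+2c^2d$, is unknown. However, the natural estimate $\|Y-G\|^2-d$ of $\|m\|^2$ has error exactly $X_1$. A tail bound for the comparison therefore also controls its estimated variance. For general recipes, this equality becomes a one-line norm inequality.

Keeping the error whole also narrows the interval. Take $d=1024$, $\|Y-G\|^2=1656$, and failure probability $5e^{-4}\approx0.092$. At $c=1$ and $c=2$, the CFC radii are about $300$ and $436$. The radii proved below are $216$ and about $325$.

**What this note proves.** Theorem 1 contains Theorem 1 of CFC with its exact constants, for arbitrary known covariance and noncommuting projectors. Appendices A.1–A.3 give the entire proof. They invoke no result of CFC and no outside concentration inequality.

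**Relation to earlier bounds.** The protocol and the contrast identity are due to CFC, whose proof is the only earlier one we know. Our interpolation between two endpoints is the degree-one case of the coefficient envelopes in its Appendix C.

The tail bound we use is Lemma 0.2 of Bechar (2009). It extends Laurent & Massart (2000), and a close variant is Proposition 5 of Rohde & Dümbgen (2008). Our proof of it is the standard Chernoff calculation. Rohde & Dümbgen also observe, for nested models, that the variance estimate has the same structure as the risk-difference process. Combining a tail bound, a self-bounded variance estimate and a completed square follows the empirical Bernstein argument of Maurer & Pontil (2009) for bounded variables.

For two completed estimators, Bellec & Zhang (2018) estimate the variance of the error in a difference of Stein risk estimates. Trippe et al. (2022, Approximate Bound 4.1) treat the loss difference of two affine estimators as a single variable, using normal approximations and a separate mean-norm bound. Our contribution is to combine these ideas into a shorter, finite-sample proof of the CFC theorem.

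## 2 A FROZEN BANK AND ITS PAIRWISE STATISTICS

A source bank determines vectors $G_a\in\mathbb R^d$ and orthogonal projectors $P_a$ for recipes $a=1,\dots,K$. The pilot is $Y=f+\varepsilon$, where $\varepsilon\sim N(0,S)$ is independent of the bank. The covariance $S$ is known and may be singular.

**Risks and scores.** Suppose the $p$ pilot labels are pooled into a total of $N$, and put $\alpha=p/N$. Given the bank and the pilot, the pooled mean $\overline Y_N$ has expectation $f+\alpha\varepsilon$ and covariance $\alpha(1-\alpha)S$. Recipe $a$ predicts $P_aG_a+(I-P_a)\overline Y_N$. With $V_a=\operatorname{tr}\{(I-P_a)S\}$, its conditional risk and its score are
$$
\begin{aligned}
Q_a(\alpha)&=\|P_a(G_a-f)\|^2+\alpha^2\|(I-P_a)\varepsilon\|^2+\alpha(1-\alpha)V_a,\\
\widehat Q_a(\alpha)&=\|P_a(G_a-Y)\|^2-\operatorname{tr}(P_aS)+\alpha V_a.
\end{aligned}\tag{1}
$$
Write $e_a=\widehat Q_a-Q_a$.

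**The radius to be matched.** For a pair $a\ne b$, whose indices we mostly suppress, define the observable quantities
$$
\begin{gathered}
T=S^{1/2}(P_a-P_b)S^{1/2},\qquad y=S^{1/2}\{P_a(Y-G_a)-P_b(Y-G_b)\},\\
F=\|T\|_F,\qquad L=\|T\|_{\rm op},\qquad A=(\|y\|^2-F^2)_+.
\end{gathered}\tag{2}
$$
At confidence parameter $t$, the CFC radius is
$$
\begin{aligned}
\rho_{ab}(\alpha)&=2\sqrt{2tU}+(1+\alpha^2)(2\sqrt t\,F+2tL),\\
U&=A+4tL^2+2\sqrt{t\operatorname{tr}T^4+2tAL^2+4t^2L^4}.
\end{aligned}\tag{3}
$$
We treat (3) only as a formula and assume no probabilistic property of $U$.

## 3 THE WHOLE CONTRAST: ONE TAIL BOUND FOR ALL BUDGETS

**Theorem 1 (The reusable event, with a smaller radius).** *Let $K\ge2$, $0<\delta<1$ and $t=\log(5\binom K2/\delta)$. For each pair put $w=2L\sqrt t$ and*
$$
\begin{aligned}
R_c&=2\sqrt t\,\Big(w+\sqrt{2A+c^2F^2+w^2}\Big)+2ctL,\\
r_{ab}(\alpha)&=(1-\alpha^2)R_1+\alpha^2R_2.
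\end{aligned}\tag{4}
$$
*Given the bank, there is an event of probability at least $1-\delta$ on which*
$$|e_a(\alpha)-e_b(\alpha)|\le r_{ab}(\alpha)\le\rho_{ab}(\alpha)\qquad\text{for all }a\ne b\text{ and }\alpha\in[0,1].\tag{5}$$
*On this event, with $\rho_{aa}=r_{aa}=0$, any recipe and count chosen after the pilot satisfy*
$$Q_a(\alpha)-\min_bQ_b(\alpha)\le\max_b\{\widehat Q_a(\alpha)-\widehat Q_b(\alpha)+\rho_{ab}(\alpha)\}.\tag{6}$$
*The certificate (6) also holds with $r$ in place of $\rho$.*

The CFC statement closes by remarking that its own fixed-count derivation yields the same event and formula. Our auxiliary event is different, but the corresponding guarantee is preserved: (5) covers all counts with that fixed-count formula and the same $t$.

**Proof idea.** In standard Gaussian coordinates, $y=m+Tz$. The comparison error is a centered quadratic polynomial with coefficients $(m,cT)$, where $c=1+\alpha^2$. The centered value of $\|y\|^2$ has coefficients $(Tm,T^2)$, so its standard deviation is at most $L$ times that of the comparison error. One tail bound handles both, and completing a square gives $R_c$. Since the error is affine in $c$, only $c=1,2$ need checking.

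**Why the split costs more.** The error in estimating $\|m\|^2$ cannot be bounded by a multiple of $\|m\|$, because it persists at $m=0$. This is the origin of $\operatorname{tr}T^4$ and the nested radical in (3). The standard deviation of the whole contrast already includes that noise.

Indeed, our proof shows that (5) survives when $U$ is replaced by $U^\circ$, the same expression with $\operatorname{tr}T^4$ deleted. The original step $\|m\|^2\le U$ does not survive this replacement. For $T=I_d$, $\|m\|^2=9t$ and fixed $t$, the central limit theorem gives $\mathbb P(A=0)\to1/2$ as $d\to\infty$. On that event, $U^\circ=8t<\|m\|^2$.

Table 1: Ingredients of the two proofs. Both use the contrast identity and a union bound costing $5e^{-t}$ per pair.

| | CFC | This note |
|---|---|---|
| Tail bounds | Linear; central indefinite quadratic; noncentral lower tail | Lemma 3 |
| Tail bounds quoted without proof | The first two | None |
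| Unknown scale | Separate mean-norm lemma | One completed square, (9) |
| Spectral inputs | $F$, $L$, $\operatorname{tr}T^4$ | $F$, $L$ |
| Radius | $\rho$ | $r\le\rho$, strictly smaller if $T\ne0$ |

**An estimated noise level.** The monotonicity argument that CFC uses for unknown variance carries over. Write $D=P_a-P_b$ and $\widehat g=P_a(Y-G_a)-P_b(Y-G_b)$.

**Corollary 2 (Interval-valued variance).** *Let $S=vI$, and let an observed interval $[l,u]\subset[0,\infty)$ contain $v$ with probability at least $1-\delta_v$. Compute the scores at $(l+u)/2$. In (4), replace $(A,F,L)$ by*
$$\big(u(\|\widehat g\|^2-l\|D\|_F^2)_+,\ \ u\|D\|_F,\ \ u\|D\|_{\rm op}\big),$$
*and add $\frac12(u-l)(1+\alpha)|\operatorname{tr}D|$ to $r_{ab}(\alpha)$. With probability at least $1-\delta-\delta_v$, this radius bounds every comparison error at every $\alpha\in[0,1]$.*

## 4 DISCUSSION

The original proof is already elementary, and ours stays within Gaussian Chernoff methods. It also still needs the lower tail of $\|y\|^2$. The saving is that this tail is an instance of the lemma that bounds the contrast, and is measured on the contrast's own scale. That choice removes the linear–quadratic split, the separate mean-norm lemma and the fourth-order trace, while reducing the radius. We do not claim that the new radius is optimal.

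## AI USE STATEMENT

This note, including its proofs, was written by an AI model. The numerical example evaluates (3) and (4) directly; no simulations were run.

## A THE TAIL BOUND AND THE COMPLETE PROOF

The bank is held fixed throughout. For $z\sim N(0,I_d)$, a vector $h$ and a symmetric matrix $B$, write
$$q(h,B)=2h^\top z+z^\top Bz-\operatorname{tr}B.$$

### A.1 ONE BOUND FOR GAUSSIAN QUADRATIC POLYNOMIALS

**Lemma 3 (Quadratic tail; Bechar, 2009).** *Let $s,\ell\ge0$ satisfy $2\|h\|^2+\|B\|_F^2\le s^2$ and $B\preceq\ell I$. For every $t>0$,*
$$\mathbb P\{q(h,B)>2s\sqrt t+2\ell t\}\le e^{-t}.$$

*Proof.* If $s=0$, then $q=0$ and there is nothing to prove. Otherwise rotate so that $B=\operatorname{diag}(\lambda_i)$, and set $\theta=\sqrt t/(s+2\ell\sqrt t)$. Then $1-2\theta\ell=\theta s/\sqrt t>0$. The Gaussian integral in coordinate $i$ is
$$\mathbb E e^{\theta\{2h_iz_i+\lambda_i(z_i^2-1)\}}=\frac{e^{-\theta\lambda_i}}{\sqrt{1-2\theta\lambda_i}}\exp\Big(\frac{2\theta^2h_i^2}{1-2\theta\lambda_i}\Big).$$
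Taking logarithms and summing gives
$$\log\mathbb Ee^{\theta q}=\sum_i\Big\{\int_0^\theta\frac{2x\lambda_i^2}{1-2x\lambda_i}\,dx+\frac{2\theta^2h_i^2}{1-2\theta\lambda_i}\Big\}\le\frac{\theta^2s^2}{1-2\theta\ell}=\theta s\sqrt t,$$
because every denominator is at least $1-2\theta\ell$. By Markov's inequality, $q$ exceeds $s\sqrt t+t/\theta=2s\sqrt t+2\ell t$ with probability at most $e^{-t}$. □

### A.2 THE CONTRAST AND ITS VARIANCE ESTIMATE

Expanding (1), with $M_a=(1+\alpha^2)P_a-\alpha^2I$, gives
$$e_a(\alpha)=2\varepsilon^\top P_a(f-G_a)+\varepsilon^\top M_a\varepsilon-\operatorname{tr}(M_aS).$$
Fix a pair, represent $\varepsilon$ as $S^{1/2}z$, and put $m=\mathbb Ey$, so that $y=m+Tz$. Define $X_c=q(m,cT)$ and $W=q(-Tm,-T^2)$. Subtracting $e_b$ from $e_a$, and expanding $\|m+Tz\|^2$, we obtain
$$e_a(\alpha)-e_b(\alpha)=X_{1+\alpha^2}=(1-\alpha^2)X_1+\alpha^2X_2,\qquad \|m\|^2=\|y\|^2-F^2+W.\tag{7}$$

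### A.3 PROOF OF THEOREM 1

Let $\sigma_c=(2\|m\|^2+c^2F^2)^{1/2}$. Lemma 3 applies to $\pm X_c$ with $(s,\ell)=(\sigma_c,cL)$. It applies to $W$ with $(s,\ell)=(L\sigma_1,0)$, since $-T^2\preceq0$ and
$$2\|Tm\|^2+\|T^2\|_F^2\le L^2\sigma_1^2.$$
Hence, with probability at least $1-5e^{-t}$,
$$|X_c|\le2\sqrt t\,\sigma_c+2ctL\quad(c=1,2),\qquad W\le w\sigma_1.\tag{8}$$
On this event, (7) and $\sigma_1\le\sigma_c$ give $\|m\|^2\le A+w\sigma_c$. Therefore
$$(\sigma_c-w)^2=2(\|m\|^2-w\sigma_c)+c^2F^2+w^2\le2A+c^2F^2+w^2.\tag{9}$$
Inserting (9) into (8) yields $|X_c|\le R_c$ for $c=1,2$. By (7), $|e_a(\alpha)-e_b(\alpha)|\le r_{ab}(\alpha)$ for all $\alpha\in[0,1]$. The radius is symmetric in $a,b$, so the union over unordered pairs fails with probability at most $5\binom K2e^{-t}=\delta$.

To compare with (3), note that
$$\big(w+\sqrt{2A+w^2}\big)^2=2A+8tL^2+4\sqrt{2tAL^2+4t^2L^4}=2U^\circ\le2U.$$
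Subadditivity of the square root in (4) then gives
$$R_c\le2\sqrt{2tU^\circ}+c(2\sqrt t\,F+2tL),$$
strictly if $T\ne0$. Averaging over $c=1,2$ with weights $1-\alpha^2$ and $\alpha^2$ proves $r_{ab}\le\rho_{ab}$, and hence (5).

Finally, $Q_a-Q_b=\widehat Q_a-\widehat Q_b-(e_a-e_b)$. Applying (5) and maximizing over $b$ gives (6) with either radius. The bound holds for all $a$ and $\alpha$ on one event, so both may depend on the pilot. □

### A.4 PROOF OF COROLLARY 2

Apply Theorem 1 at the true variance, where $T=vD$ and $A=v(\|\widehat g\|^2-v\|D\|_F^2)_+$. If $v\in[l,u]$, the three replacements are upper bounds for $A$, $F$ and $L$, and (4) is nondecreasing in each. Scoring at $\bar v=(l+u)/2$ shifts a score difference by $(v-\bar v)(1+\alpha)\operatorname{tr}D$, which the added term covers. A union bound with the event $v\notin[l,u]$ completes the proof. □
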